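# The Number of Source Domains under Separated Class Subspaces: A Statistical-Query View

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Gong, and Schölkopf (2015) showed that an unlabeled target domain is identifiable when its class conditionals are linear mixtures of those in the sources and different classes span independent subspaces. We study how many sources such adaptation needs in binary classification, without assuming that the target is a mixture. Domains are drawn independently from an unknown law, and their densities are bounded relative to a known reference measure. The two class subspaces have condition number κ and dimension at most $d$, possibly infinite. The learner is given $n$ source distributions and the target feature distribution.

For every finite or VC hypothesis class, we bound the minimax excess risk by a constant times $(r/n)\Psi(\kappa^2/r)$, where $r=\min(d,n)$ and Ψ is an explicit profile of the class. A matching lower bound holds when κ and the density bound exceed absolute constants and the feature space contains, for each label, a sizable atomless region on which all hypotheses predict that label. Under these conditions, for finite classes and unrestricted $d$, the number of sources needed is polynomially equivalent to the agnostic statistical-query complexity of the class. VC dimension does not control it: for a suitable reference measure, halfspaces in dimension $D$ need $D^{\Omega(1/\epsilon^2)}$ sources for excess risk ε.

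---

In domain adaptation (DA), one predicts a label $Y$ from features $X$ in a target domain using labeled data collected elsewhere. Think of a diagnostic rule built from the records of several hospitals and deployed in a new one. Disease prevalence differs between hospitals, and so do the measurements of sick and healthy patients. A further record is usually much easier to obtain than a further hospital, so it matters how many hospitals are required.

Zhang, Gong, and Schölkopf (2015) treated this situation with the causal model $Y\to X$, in which both $P_Y$ and $P_{X|Y}$ change. Their identifiability theorem has two assumptions. Each target class conditional must be a linear mixture of the corresponding source conditionals, and the subspaces spanned by different classes must be linearly independent. They motivated the first assumption by supposing that the mechanism has few degrees of freedom, and they left learning guarantees open. Later work keeps the premise of a finite-dimensional change observed in sufficiently many sources (Stojanov et al. 2019; Ng et al. 2025).

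Existing quantitative results address other questions. Bounds for target shift keep $P_{X|Y}$ fixed (Iyer, Nath, and Sarawagi 2014; Lipton, Wang, and Smola 2018), and Mansour, Mohri, and Rostamizadeh (2008) assume a common labeling function. Baxter (2000) and Blanchard, Lee, and Scott (2011) draw domains at random, as we do, and compete with a prescribed family of hypothesis spaces or of marginal-dependent predictors. Dwork, Hu, and Shao (2025) characterize how many domains are needed to learn one classifier that works across domains. Recent papers also quantify the value of invariant feature sets (Kostin et al. 2026) and the cost of not knowing which sources resemble the target (Chakraborty and Maity 2026). Our benchmark is the best hypothesis for the target itself, which may differ in every domain.

Our first contribution is the minimax rate for this benchmark, as a function of the number of sources, the degrees of freedom, the separation of the class subspaces, and the hypothesis class (Theorem 1). Under bounded densities and a quantitative form of linear independence, the mixture assumption turns out to be unnecessary. Adaptation succeeds even when the mechanism has infinitely many degrees of freedom. The upper bound holds on any feature space, and the lower bound uses two regions on which the hypotheses agree.

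Our second contribution identifies what can be transferred when the degrees of freedom are unrestricted. Any single statistic of the labeled target can be estimated from a number of sources that involves no dimension. Under the conditions of the lower bound, a class can be adapted from polynomially many sources exactly when it can be learned from polynomially many such statistics, in the statistical-query model of Kearns (1998) (Theorem 2).

Several of our tools come from elsewhere. Spectral measures of statistical-query hardness and their duality with approximation are developed by Blum et al. (1994), Dachman-Soled et al. (2015), and Feldman (2017). The closest analogues of our theorems concern local differential privacy, which is equivalent to statistical queries (Kasiviswanathan et al. 2011) and whose noninteractive sample complexity is described by factorization norms (Edmonds, Nikolov, and Ullman 2020; Edmonds, Nikolov, and Pitassi 2022). We follow that work in obtaining both an estimator and a hard instance from one semidefinite duality. To our knowledge, the connection with the number of source domains is new.

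## 1 The DA Problem and Its Complexity

**Domains.** Let $Y\in\{\pm1\}$, and let ρ be a known probability measure on the feature space $\mathcal X$. Densities, inner products, and unmarked norms refer to $L^2(\rho)$. A domain consists of $\pi=P(Y=1)$ and class-conditional densities $q_+,q_-$. Its feature density and its *signed density* are

$$p=\pi q_++(1-\pi)q_-,\qquad s=\pi q_+-(1-\pi)q_- .$$

A classifier $f:\mathcal X\to\{\pm1\}$ has error $(1-\langle f,s\rangle)/2$. Its *regret* relative to a hypothesis class $H$ is the positive part of its excess risk,

$$\operatorname{Reg}(f)=\tfrac12\Big(\max_{h\in H}\langle h,s\rangle-\langle f,s\rangle\Big)_+ .$$

We take $H$ finite unless stated otherwise. No constant depends on $|H|$.

Table 1: Main symbols.

| Symbol | Meaning |
|---|---|
| $q^{(i)}_\pm,\ p^{(i)},\ s^{(i)}$ | densities in source $i=1,\dots,n$ |
| $p^t,\ s^t$ | feature density and signed density of the target |
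| $V_+,\ V_-$ | subspaces containing the class conditionals of all domains |
| $B,\ \kappa,\ d$ | density bound, condition number, degrees of freedom |
| $F$ | functions constant on the cells of the partition generated by $H$ |
| $\bar u$ | orthogonal projection of $u$ on $F$, that is, its cell averages |

**The profile of a hypothesis class.** Define the seminorm

$$\|u\|_H=\tfrac12\max_{h,h'\in H}\langle h-h',u\rangle\ \le\ \|u\|_1 .$$

If $\hat h\in H$ maximizes $\langle h,\tilde s\rangle$ for some estimate $\tilde s$ of $s$, then

$$\operatorname{Reg}(\hat h)\le\|s-\tilde s\|_H. \tag{1}$$

Let $\mathcal U=\{u:|u|\le1\}$. The *profile* of $H$ is

$$\Psi(\tau)=\sup\Big\{\mathbb E\|U\|_H:\ \mathbb E\langle g,U\rangle^2\le\tau\|g\|^2\ \text{ for all } g\Big\}, \tag{2}$$

where $U$ ranges over finitely supported random elements of $\mathcal U$. It measures how much a random change of labels can matter to $H$ while barely affecting any fixed statistic. The *realizable profile* $\Psi^\circ$ is defined in the same way, with $\mathcal U$ replaced by

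$$\mathcal U^\circ=\{w\,(h-h')/2:\ h,h'\in H,\ w:\mathcal X\to[0,1]\}.$$

Both profiles are nondecreasing, and both are constant for $\tau\ge1$, where they equal the largest available value of $\|u\|_H$. Rescaling $U$ shows that both satisfy

$$\Psi(a\tau)\le\sqrt a\,\Psi(\tau)\qquad(a\ge1). \tag{3}$$

Replacing $U$ by $\bar U$ preserves the objective and all constraints. We may therefore always take $U\in F$.

## 2 DA with Separated Class Subspaces

All proofs are in the Supplementary Material below.

### 2.1 Model: Class Conditionals in Two Subspaces at a Positive Angle

**Motivation** If the two classes span independent subspaces, then the feature density determines the signed density through a linear operator shared by all domains. Each source reveals this operator on two vectors. The mixture assumption requires the target to lie where the operator is already known. A classifier needs less, because only the part of the signed density that is visible to $H$ affects its regret.

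**Formulation** The $n$ sources and the target are independent draws from an unknown law Π on domains, which we call the *environment*. We assume the following.

**C₁.** Almost surely $q_+\le B$ and $q_-\le B$.

**C₂.** There are closed subspaces $V_+,V_-$, each of dimension at most $d\le\infty$, such that $q_\pm\in V_\pm$ almost surely and

$$\|v_+-v_-\|\le\kappa\,\|v_++v_-\|\qquad\text{for all } v_\pm\in V_\pm. \tag{4}$$

Inequality (4) says that the cosine of the angle between $V_+$ and $V_-$ is at most $(\kappa^2-1)/(\kappa^2+1)$. For finite $d$, it holds for some κ exactly when $V_+\cap V_-=\{0\}$. This is the linear independence assumption of Zhang, Gong, and Schölkopf (2015), imposed on the whole environment.

A learner knows $\rho,H,B,\kappa,d$, but not Π or $V_\pm$. It receives the joint distributions of the sources and the target feature density. It may be randomized and may output any classifier. Let

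$$\mathcal R_n=\inf_{\text{learner}}\ \sup_{\Pi\text{ satisfying C}_1,\text{C}_2}\ \mathbb E\operatorname{Reg},$$

with regret measured in the target. Define $\mathcal R^\circ_n$ in the same way over *realizable* environments, in which every domain is classified without error by some member of $H$.

Our lower bounds use one further condition.

**C₃.** We have $\kappa\ge2$, $B\ge13$, and $d\ge2$. There are sets $Z_+,Z_-$, each of ρ-measure $1/4$ and free of atoms, such that every $h\in H$ equals $+1$ on $Z_+$ and $-1$ on $Z_-$.

Such regions can be appended to any problem, which changes its profiles only by constant factors (Section 3). Some condition of this kind is necessary, because a finite feature space would itself limit the degrees of freedom.

**Theorem 1.** *Let $H$ be finite, $n\ge1$, and $r=\min(d,n)$. Then*

$$\mathcal R_n\ \le\ 4B\,\frac rn\,\Psi\Big(\frac{\kappa^2}{r}\Big).$$

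*If C₃ holds, then also*

$$\mathcal R_n\ \ge\ \frac1{200}\,\frac rn\,\Psi\Big(\frac{\kappa^2}{r}\Big),$$

*even if the environments are restricted to have $\pi\equiv1/2$. Without that restriction, the same two bounds hold for $\mathcal R_n^\circ$ with $\Psi^\circ$ in place of Ψ.*

The bounds on $\mathcal R_n$ extend to every class that is totally bounded in $L^1(\rho)$, and hence to every VC class. Indeed, replacing $H$ by a finite η-net changes the regret by at most $B\eta/2$ and Ψ by at most η, and we may let $\eta\to0$.

A constant $P_Y$ is independent of $P_{X|Y}$. So the rate for $\mathcal R_n$ is the same whether or not the two causal modules are assumed to change independently.

Theorem 1 contains three regimes.

- If $d\le\kappa^2$, the rate is $\min(1,d/n)\,\Psi(1)$. It is then optimal to wait until the target falls in the span of the sources.
- If $\kappa^2<d<n$, the rate is $(d/n)\Psi(\kappa^2/d)$. The profile measures what can still be achieved on targets outside that span.
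- If $d\ge n$, the rate is $\Psi(\kappa^2/n)$ and does not involve $d$. It tends to zero, since $\Psi(\tau)\le\sqrt{\tau\dim F}$.

### 2.2 Estimation by Matching the Target Features

Draw $N$ uniformly from $\{0,\dots,n\}$. Choose real weights $\beta_{i\pm}$ that minimize

$$\Big\|p^t-\sum_{i\le N}\big(\beta_{i+}q^{(i)}_++\beta_{i-}q^{(i)}_-\big)\Big\|,$$

and set

$$s^{\rm mix}=\sum_{i\le N}\big(\beta_{i+}q^{(i)}_+-\beta_{i-}q^{(i)}_-\big). \tag{5}$$

This is the signed, class-wise mixture of Zhang, Gong, and Schölkopf (2015), with three changes. We match in $L^2(\rho)$, leave the weights unnormalized, and use a random number of sources.

**Lemma 1.** *Under C₁ and C₂, for every fixed $g\in L^2(\rho)$,*

$$\mathbb E\langle g,s^{\rm mix}-s^t\rangle^2\le\frac{B\kappa^2}{n+1}\|g\|^2,\qquad P(s^{\rm mix}\ne s^t)\le\frac{2d}{n+1}.$$

The mixture may fit the target poorly in norm. Its error nevertheless cannot concentrate in any direction chosen in advance.

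### 2.3 From the Mixture to a Target Classifier

The best hypothesis depends on the target, so it is not a direction chosen in advance. Moreover, $s^{\rm mix}$ need not be a valid signed density. One kernel, determined by $H$, deals with both difficulties.

**Lemma 2.** *For every $\tau>0$ there are $b\ge0$ and a positive semidefinite operator $K$ on $F$ such that*

$$b+\tau\operatorname{tr}K=\Psi(\tau),\qquad \|u\|_H\le b+\langle u,Ku\rangle\quad\text{for all }u\in\mathcal U\cap F.$$

*The same holds for $\Psi^\circ$ and $\mathcal U^\circ$.*

The seminorm $\|u\|_K=\langle u,Ku\rangle^{1/2}$ is the maximum mean discrepancy associated with the kernel of $K$. Given an estimate $\hat s\in F$, we proceed as follows.

1. Let $\mathcal S=\{u\in F:|u|\le B\}$. In the realizable case, let $\mathcal S=\{h\bar p^{\,t}:h\in H\}$ instead.
2. Let $\tilde s$ be a point of $\mathcal S$ nearest to $\hat s$ in $\|\cdot\|_K$, taking $\tilde s=\hat s$ if $\hat s\in\mathcal S$.
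3. Output $\hat h\in\arg\max_{h\in H}\langle h,\tilde s\rangle$.

Step 2 is in the spirit of the projection mechanism of Nikolov, Talwar, and Zhang (2013).

**Lemma 3.** *Assume C₁, and let $e=\hat s-\bar s^{\,t}$. Suppose that $P(e\ne0)\le\delta$ and that $\mathbb E\langle g,e\rangle^2\le B^2\delta\tau\|g\|^2$ for all $g\in F$. With $K$ from Lemma 2,*

$$\mathbb E\operatorname{Reg}(\hat h)\le2B\delta\,\Psi(\tau).$$

*In realizable environments the same holds with $\Psi^\circ$.*

The upper bounds of Theorem 1 are attained by applying these steps to the cell averages of (5).

The source labels and the target distribution can also be replaced by finite samples.

**Proposition 1.** *Assume C₁ and C₂, with $H$ finite. Suppose that the learner has the source feature densities $p^{(i)}$, $k\ge1$ independent labeled points from each source, and $m\ge1$ independent unlabeled target points. Then it can achieve*

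$$\mathbb E\operatorname{Reg}\le5B\,\Psi\Big(\frac{\kappa^2}{n}+\frac{\kappa}{\sqrt{nk}}+\frac{\kappa^2}{m}\Big).$$

When $d,k,m\ge n$ and C₃ holds, this is optimal up to a factor $O(B)$, by (3) and Theorem 1.

### 2.4 Special Case: Unrestricted Degrees of Freedom

Let $d=\infty$, and let $n(\epsilon)$ be the least $n\ge1$ with $\mathcal R_n\le\epsilon$.

We compare this number with a quantity from ordinary supervised learning in a single domain. Let $X\sim\rho$, and let $u(x)=\mathbb E[Y\mid X=x]$ be an arbitrary element of $\mathcal U$. A statistical query of tolerance $t$ returns the mean of a chosen $[-1,1]$-valued function of $(X,Y)$, up to an adversarial error $t$. Since ρ is known, this amounts to asking for $\langle g,u\rangle$ with $|g|\le1$.

Let $Q(\epsilon)$ be the least integer $Q\ge1$ such that some deterministic algorithm, using at most $Q$ adaptive queries of tolerance $1/Q$, always returns a classifier with regret at most ε.

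**Theorem 2.** *Let $H$ be finite and $d=\infty$, and assume C₃. For every $\epsilon>0$,*

$$\frac14\,Q(1200\,\epsilon)\ \le\ n(\epsilon)\ \le\ \Big\lceil\frac{12B\kappa^2}{\epsilon}\,Q\Big(\frac{\epsilon}{12B}\Big)^3\Big\rceil.$$

*The upper bound does not need C₃.*

Statistical-query lower bounds usually restrict one family of algorithms. Here they limit every learner, even one with unlimited computation and unlimited data within each source.

## 3 Examples

Start from a problem $(\mathcal X_0,\rho_0,H_0)$ with profiles ψ and $\psi^\circ$. Give $\mathcal X_0$ mass $1/2$, append two intervals $Z_\pm$ of mass $1/4$ each, and extend every hypothesis by $\pm1$ on $Z_\pm$. In (2) we may take $U$ to vanish on $Z_\pm$, which gives

$$\Psi(\tau)=\tfrac12\psi(2\tau),\qquad\Psi^\circ(\tau)=\tfrac12\psi^\circ(2\tau).$$

The statements about regret in this section concern the extended problem, with $\kappa\ge2$, fixed $B\ge13$, and $d=\infty$.

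### 3.1 Classes That Need Few Sources

Let φ be a feature map into a Hilbert space with $\|\varphi(x)\|\le1$. Applying the constraint in (2) to each coordinate of φ gives

$$\mathbb E\Big\|\int U\varphi\,d\rho_0\Big\|^2\le\tau.$$

**Approximation by a kernel class.** Suppose that every $h$ is within α, in $L^1(\rho_0)$, of a function $\langle\theta,\varphi(\cdot)\rangle$ with $\|\theta\|\le\Lambda$. Then $\psi(\tau)\le\alpha+\Lambda\sqrt\tau$. The regret is therefore $O(\alpha+\kappa\Lambda/\sqrt n)$.

**Separation with a margin.** Suppose that every $h$ has a unit vector $\theta_h$ with $h(x)\langle\theta_h,\varphi(x)\rangle\ge\gamma$ for all $x$. A function $u=w(h-h')/2$ has the sign of $h$ wherever it is nonzero, so $\gamma\|u\|_1\le\|\int u\varphi\,d\rho_0\|$. Hence $\psi^\circ(\tau)\le\sqrt\tau/\gamma$. In realizable environments, $O(\kappa^2/(\gamma\epsilon)^2)$ sources suffice, whatever the dimension of the features. Margins play a related role in noninteractive private learning (Daniely and Feldman 2019).

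### 3.2 Classes That Need Many Sources

Let $\rho_0$ be uniform on $\{\pm1\}^D$, and write $\chi_S(x)=\prod_{i\in S}x_i$.

**Parities.** Let $H_0$ consist of the functions $\pm\chi_S$. Then

$$\psi(\tau)=\psi^\circ(\tau)=\min\big(1,\sqrt{2^D\tau}\big).$$

The upper bound follows from $\mathbb E\|U\|^2\le2^D\tau$, and a scaled, uniformly random parity attains it. The minimax regret thus stays at least $1/400$ as long as $n\le2^{D+1}\kappa^2$, even in realizable environments. The VC dimension is only $D+1$.

**Halfspaces.** Fix an odd $j\le D$, and let $U=\chi_S$ for a uniformly random set $S$ of size $j$. The constraint in (2) holds with $\tau=1/\binom Dj$. The majority vote on $S$ has correlation with $\chi_S$ of absolute value

$$2^{1-j}\binom{j-1}{(j-1)/2}\ge\frac1{\sqrt{2j}}$$

(O'Donnell 2014, Section 5.3). Kalai et al. (2008) used this correlation to relate halfspaces to noisy parities. Theorem 1 now gives

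$$\mathcal R_n\ge\frac1{400\sqrt{2j}}\qquad\text{whenever}\quad n\le2\kappa^2\binom Dj.$$

Placing $Z_\pm$ on an additional coordinate axis keeps all hypotheses halfspaces. For small fixed ε and large $D$, adaptation therefore requires $D^{\Omega(1/\epsilon^2)}$ fully known source domains. By comparison, $O(D/\epsilon^2)$ labeled target points would achieve the same regret.

## 4 Conclusion and discussions

For binary classification with bounded densities and separated class subspaces, we determined the minimax regret under C₃, up to a factor proportional to the density bound. The target need not be a mixture of the sources. Signed mixtures remain the right first step, because they estimate every fixed statistic of the labeled target. How far this carries depends on the hypothesis class, and for unrestricted changes it is decided by statistical-query complexity.

The results have several limits. They are information-theoretic, and computing the kernel of Lemma 2 may be expensive. The source feature densities are treated as known. Proposition 1 is shown to be sharp only when $d,k,m\ge n$. In the realizable lower bound, $P_Y$ may depend on the class conditionals, so we have not determined whether independent changes help in that case. Sharp rates for smaller samples and for many classes remain open.

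## Supplementary Material

### S1 The Upper Bounds in Theorem 1

By (4), the formula $T(v_++v_-)=v_+-v_-$ defines a linear operator on $V_++V_-$ of norm at most κ. Extend it by continuity, and by zero on the orthogonal complement. Then $s=Tp$ in almost every domain. Also $\|p\|^2\le B$, because $0\le p\le B$ and $\int p\,d\rho=1$.

**Proof of Lemma 1.** Introduce one more independent domain, numbered $n+1$. Let $S_i$ be the span of the functions $q^{(l)}_\pm$ with $l\le i$, and put

$$R_i=p^{(i+1)}-\operatorname{Proj}_{S_i}p^{(i+1)},\qquad i=0,\dots,n.$$

The vector $R_i$ lies in $S_{i+1}$ and is orthogonal to $S_i$. The $R_i$ are therefore mutually orthogonal, and $\|R_i\|^2\le B$.

By (5), $s^{\rm mix}=T\operatorname{Proj}_{S_N}p^t$. Thus $s^t-s^{\rm mix}$ has the same law as $TR_N$. Bessel's inequality gives

$$\mathbb E\langle g,TR_N\rangle^2=\frac1{n+1}\,\mathbb E\sum_{i=0}^n\langle T^*g,R_i\rangle^2\le\frac{B\kappa^2\|g\|^2}{n+1}.$$

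All $R_i$ lie in $V_++V_-$, so at most $2d$ of them are nonzero. This proves the second claim. ∎

**Proof of Lemma 2.** Let $\mathcal C$ be the convex hull of the pairs $(\|u\|_H,\,u\otimes u)$ with $u\in\mathcal U\cap F$. It is a compact convex set in a finite-dimensional space, and

$$\Psi(\tau)=\max\{a:(a,\Sigma)\in\mathcal C,\ \Sigma\preceq\tau I\}.$$

In particular, the supremum in (2) is attained. The point $(0,0)\in\mathcal C$ is strictly feasible. By Slater's theorem there is $K\succeq0$ with

$$\Psi(\tau)=\max_{(a,\Sigma)\in\mathcal C}\big[a-\operatorname{tr}K(\Sigma-\tau I)\big]=\tau\operatorname{tr}K+\max_{u\in\mathcal U\cap F}\big[\|u\|_H-\langle u,Ku\rangle\big].$$

Let $b$ be the last maximum. Taking $u=0$ shows that $b\ge0$. The set $\mathcal U^\circ\cap F$ is also compact and contains $0$, so the same argument applies to it. ∎

**Proof of Lemma 3.** Since $\bar s^{\,t}\in\mathcal S$, the triangle inequality gives $\|\tilde s-\bar s^{\,t}\|_K\le2\|e\|_K$. Put

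$$u=\frac{\bar s^{\,t}-\tilde s}{2B}.$$

Then $u\in\mathcal U\cap F$ and $\|u\|_K\le\|e\|_K/B$. Moreover, $u=0$ whenever $e=0$. By (1) and Lemma 2,

$$\operatorname{Reg}(\hat h)\le2B\|u\|_H\le2B\big(b\,\mathbf 1_{e\ne0}+\|e\|_K^2/B^2\big).$$

Expanding in an eigenbasis of $K$ gives $\mathbb E\|e\|_K^2\le B^2\delta\tau\operatorname{tr}K$. The expected regret is thus at most $2B\delta(b+\tau\operatorname{tr}K)=2B\delta\Psi(\tau)$.

In a realizable domain, $s^t=hp^t$ for some $h\in H$. Hence $\bar s^{\,t}=h\bar p^{\,t}\in\mathcal S$ and $u\in\mathcal U^\circ\cap F$. The rest is unchanged. ∎

**Proof of the upper bounds.** Let $\hat s$ be the projection of $s^{\rm mix}$ on $F$. Take $\delta=2r/n$ and $\tau=\kappa^2/r$. By Lemma 1,

$$P(e\ne0)\le\min\Big(1,\frac{2d}{n+1}\Big)\le\delta.$$

The second-moment hypothesis of Lemma 3 also follows from Lemma 1, because $B\kappa^2/(n+1)\le B^2\delta\tau$. Lemma 3 gives both bounds. ∎

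### S2 The Lower Bounds in Theorem 1

We use the following result (Marcus, Spielman, and Srivastava 2015, Theorem 1.4). Let $X_1,\dots,X_M$ be independent, finitely supported random vectors in a finite-dimensional space. If $\sum_a\mathbb E\,X_a\otimes X_a=I$ and $\mathbb E\|X_a\|^2\le\eta$ for all $a$, then with positive probability

$$\Big\|\sum_aX_a\otimes X_a\Big\|\le(1+\sqrt\eta)^2.$$

The equality may be weakened to $\preceq I$, by adding deterministic vectors of squared norm at most η.

**Lemma 4.** *Let $\kappa\ge2$ and $M\ge1$. There are $u_1,\dots,u_M\in\mathcal U\cap F$, vanishing wherever all hypotheses agree, such that*

$$\frac1M\sum_a\|u_a\|_H\ge\frac34\Psi\Big(\frac{\kappa^2}M\Big),\qquad\Big\|\sum_ac_au_a\Big\|\le\frac32\kappa\,|c|\quad\text{for all }c\in\mathbb R^M,$$

*where $|c|$ is the Euclidean norm. The same holds for $\mathcal U^\circ$ and $\Psi^\circ$.*

**Proof.** Let $\tau=\kappa^2/M$, and let $U\in F$ attain (2). We may set $U$ to zero wherever all hypotheses agree, since this is an orthogonal projection that preserves $\|U\|_H$.

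If $\tau\ge1$, take every $u_a$ equal to one maximizer of $\|u\|_H$. Then $\|\sum_ac_au_a\|\le\sqrt M|c|\le\kappa|c|$, and both claims hold.

Let $\tau<1$. Write $U=\phi(\omega)$, with ω uniform on $[0,1]$ and $\|\phi(\omega)\|_H$ nondecreasing in ω. Draw $\omega_a$ uniformly from $((a-1)/M,\,a/M)$, independently for $a=1,\dots,M$, and put $U_a=\phi(\omega_a)$. By monotonicity, every outcome satisfies

$$\frac1M\sum_a\|U_a\|_H\ge\int_0^{1-1/M}\|\phi(\omega)\|_H\,d\omega\ge\Psi(\tau)-\frac{\Psi(1)}M.$$

By (3), $\Psi(\tau)\ge\tau\Psi(1)\ge4\Psi(1)/M$. This gives the first claim.

Next, $\sum_a\mathbb E\,U_a\otimes U_a=M\,\mathbb E\,U\otimes U\preceq\kappa^2I$ and $\|U_a\|\le1$. Apply the cited theorem to $U_a/\kappa$ with $\eta=\kappa^{-2}$. Some outcome satisfies $\|\sum_au_a\otimes u_a\|\le(\kappa+1)^2\le(3\kappa/2)^2$, which is the second claim. ∎

**The perturbations.** Let $M=\min(d-1,n)$, so that $r/2\le M\le r$. Take $u_1,\dots,u_M$ from Lemma 4, and put $u_0=0$. All these functions vanish outside a common set of measure at most $1/2$.

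Choose $A_\pm\subset Z_\pm$ of measure $1/8$ each. Let $A_0$ be the rest of $Z_+\cup Z_-$, which has measure $1/4$. For the bound on $\mathcal R_n$, put

$$t_a=\tfrac12u_a-2\Big(\int u_a\,d\rho\Big)\mathbf 1_{A_0},$$

so that $\int t_a\,d\rho=0$. For the bound on $\mathcal R_n^\circ$, put $t_a=u_a/2$.

In both cases $t_a$ vanishes on $A_\pm$, and

$$|t_a|\le1,\qquad\Big|\int t_a\,d\rho\Big|\le\frac14,\qquad\|t_a\|_H=\frac12\|u_a\|_H,\qquad\Big\|\sum_ac_at_a\Big\|\le\frac32\kappa|c|. \tag{6}$$

For the last bound, note that the map $u\mapsto t$ is linear. It satisfies $\|t\|^2\le\frac14\|u\|^2+(\int u\,d\rho)^2\le\frac34\|u\|^2$ when $u$ is supported on a set of measure at most $1/2$.

**The signatures.** Regard each of $A_+$ and $A_-$ as a probability space under $8\rho$. These spaces are atomless, and the $|t_a|$ are simple functions. Each space therefore carries

- functions $(w_a)_{a=0}^M$ whose joint law is that of $(|t_a|)_{a=0}^M$ under ρ, and
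- uniform signs $\zeta,\xi_0,\dots,\xi_M$, independent of one another and of the $w_a$.

Define

$$z^a_\pm=4-\|t_a\|_1+\zeta w_a+\xi_a\quad\text{on }A_\pm,$$

and $z^a_\pm=0$ elsewhere. Then $0\le z^a_\pm\le6$ and $\int z^a_\pm\,d\rho=\frac12-\frac18\|t_a\|_1$. The cross terms vanish by independence, so

$$8\Big\|\sum_ac_az^a_\pm\Big\|^2\ge\Big\|\sum_ac_a|t_a|\Big\|^2+|c|^2. \tag{7}$$

**The environments.** Fix signs $\sigma=(\sigma_0,\dots,\sigma_M)$. In the domain of type $a$, let the joint density of $(x,Y=\pm1)$ be

$$f^a_\pm=\tfrac18\big(|t_a|\pm\sigma_at_a\big)+z^a_\pm .$$

These functions are nonnegative and have masses $\frac12\pm\frac18\sigma_a\int t_a\,d\rho$. The environment $\Pi_\sigma$ gives probability $1/(2n)$ to each type $a\ge1$, and the remaining probability to type $0$.

In the first case both masses equal $1/2$, so $\pi\equiv1/2$. In the second case, write $u_a=w(h-h')/2$. The domain is then labeled by $h$ if $\sigma_a=1$ and by $h'$ if $\sigma_a=-1$, so $\Pi_\sigma$ is realizable.

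*Verification of C₁.* Both masses are at least $15/32$, and $f^a_\pm\le6$. The class conditionals are therefore at most $12.8\le B$.

*Verification of C₂.* Let $V_\pm$ be the span of the $f^a_\pm$. Its dimension is at most $M+1\le d$. Take $v_+=\sum_ac_af^a_+$ and $v_-=\sum_ac'_af^a_-$. Write $v_\pm=y_\pm+o_\pm$, where $y_\pm$ is the corresponding combination of signatures.

The functions $y_+$ and $y_-$ are supported on $A_+$ and $A_-$, and both $o_+$ and $o_-$ vanish on these sets. By (6), the Cauchy–Schwarz inequality, and (7),

$$\|o_+\|\le\frac18\Big(\Big\|\sum_ac_a|t_a|\Big\|+\frac32\kappa|c|\Big)\le\frac18\sqrt{1+\tfrac94\kappa^2}\,\sqrt8\,\|y_+\|\le\frac{\sqrt{20}}8\kappa\|y_+\|.$$

The last step uses $\kappa\ge2$. The same bound holds for $o_-$. With $L^2=\|y_+\|^2+\|y_-\|^2$, we obtain

$$\|v_+-v_-\|^2=L^2+\|o_+-o_-\|^2\le\Big(1+\frac58\kappa^2\Big)L^2\le\kappa^2L^2\le\kappa^2\|v_++v_-\|^2.$$

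**The regret.** Draw σ uniformly. The domain of type $a$ has

$$p^a=\tfrac14|t_a|+z^a_++z^a_-,\qquad s^a=\tfrac14\sigma_at_a+z^a_+-z^a_-.$$

Condition on the event that the target has type $a\ge1$ and no source has that type. This event is independent of σ, and its probability is

$$\frac1{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac1{4n}.$$

Since $p^a$ does not involve $\sigma_a$, the learner's output $f$ is independent of $\sigma_a$ on this event. Put $\mu_a=\int(z^a_++z^a_-)\,d\rho$. Then

$$\mathbb E\langle f,s^a\rangle\le\mu_a .$$

Every hypothesis is correct on $A_\pm$. Averaging over $\sigma_a=\pm1$ therefore gives

$$\mathbb E\max_h\langle h,s^a\rangle=\mu_a+\tfrac14\|t_a\|_H.$$

The conditional expected regret is thus at least $\frac18\|t_a\|_H=\frac1{16}\|u_a\|_H$.

Regret is nonnegative, and the events for different $a$ are disjoint. Hence

$$\mathbb E\operatorname{Reg}\ge\frac1{64n}\sum_{a=1}^M\|u_a\|_H\ge\frac{3M}{256\,n}\Psi\Big(\frac{\kappa^2}M\Big)\ge\frac{3r}{512\,n}\Psi\Big(\frac{\kappa^2}r\Big).$$

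Some fixed σ gives at least this value, and $3/512>1/200$. In the realizable case the same calculation holds with $\Psi^\circ$. ∎

### S3 Proof of Proposition 1

We learn $T$ by the least-mean-squares recursion, using its standard analysis (Cesa-Bianchi, Long, and Warmuth 1996).

Define $\hat s_i\in F$ by requiring that, for all $g\in F$, $\langle g,\hat s_i\rangle$ equal the average of $Yg(X)$ over the $k$ labeled points of source $i$. Put $\eta=B^{-1}\min(1,\kappa\sqrt{k/n})$, $T_0=0$, and

$$T_i=T_{i-1}+\eta\,\big(\hat s_i-T_{i-1}p^{(i)}\big)\,\langle p^{(i)},\cdot\rangle.$$

Draw $N$ uniformly from $\{0,\dots,n-1\}$. The vector $T_Np^t$ depends linearly on the numbers $\langle p^{(i)},p^t\rangle$, which are the target means of $p^{(i)}(X)$. Let $\hat s$ be obtained by replacing these means with averages over the $m$ target points.

Fix a unit vector $g\in F$, and write

$$\Delta_i=T_i^*g-T^*g,\qquad a_i=\langle\Delta_{i-1},p^{(i)}\rangle,\qquad\nu_i=\langle g,\hat s_i-s^{(i)}\rangle.$$

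Then $\Delta_i=\Delta_{i-1}+\eta(\nu_i-a_i)p^{(i)}$. Given the earlier data and the $i$th domain, $\nu_i$ has mean zero and variance at most $B/k$. Since $\|p^{(i)}\|^2\le B$ and $\eta B\le1$,

$$\mathbb E\|\Delta_i\|^2\le\mathbb E\|\Delta_{i-1}\|^2-\eta\,\mathbb Ea_i^2+\eta^2B^2/k.$$

We have $\|\Delta_0\|\le\kappa$ and $n\eta^2B^2/k\le\kappa^2$. Summing gives $\mathbb E\|\Delta_i\|^2\le2\kappa^2$ for all $i\le n$, and

$$\mathbb E\langle\Delta_N,p^t\rangle^2=\frac1n\sum_{i=1}^n\mathbb Ea_i^2\le\frac{2\kappa^2}{\eta n}=2B\max\Big(\frac{\kappa^2}n,\frac\kappa{\sqrt{nk}}\Big).$$

The number $\langle g,\hat s\rangle$ is the target sample average of the function $T_N^*g$. Its conditional variance is at most $B\|T_N^*g\|^2/m$, and $\mathbb E\|T_N^*g\|^2\le6\kappa^2$.

Let $\tau_*$ denote the argument of Ψ in the proposition. Adding squared bias and variance gives $\mathbb E\langle g,\hat s-s^t\rangle^2\le6B\tau_*$. Lemma 3, with $\delta=1$ and $\tau=6\tau_*$, bounds the expected regret by $2B\Psi(6\tau_*)$. By (3), this is at most $5B\Psi(\tau_*)$. ∎

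### S4 Proof of Theorem 2

**Upper bound.** Put $\epsilon_1=\epsilon/(12B)$ and $Q=Q(\epsilon_1)$. Run the query algorithm, answering $0$ to every question of the form $\langle g,u\rangle$. It asks at most $Q$ fixed queries $g_l$ and returns a fixed classifier $f$.

Suppose that $u\in\mathcal U$ satisfies $|\langle g_l,u\rangle|\le1/Q$ for all $l$. The answers are then valid for both $u$ and $-u$, so $f$ has regret at most $\epsilon_1$ for both. Adding the two guarantees gives $\|u\|_H\le2\epsilon_1$.

For $U$ as in (2), Chebyshev's inequality and a union bound show that this supposition fails with probability at most $Q^3\tau$. Since $\|U\|_H\le1$,

$$\Psi(\tau)\le2\epsilon_1+Q^3\tau.$$

For $n\ge\kappa^2Q^3/\epsilon_1$, Theorem 1 therefore gives $\mathcal R_n\le12B\epsilon_1=\epsilon$.

**Lower bound.** Put $n=n(\epsilon)$ and $\epsilon_2=200\epsilon$. Theorem 1 gives $\Psi(1/n)\le\Psi(\kappa^2/n)\le\epsilon_2$. Take $b$ and $K$ from Lemma 2 with $\tau=1/n$, so that $b\le\epsilon_2$ and $\operatorname{tr}K\le n\epsilon_2$.

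Fewer than $n$ eigenvalues of $K$ exceed $\epsilon_2$. Let $g_l$ be the corresponding orthonormal eigenfunctions. For every $v\in\mathcal U$, Lemma 2 applied to $\bar v$ yields

$$\|v\|_H\le2\epsilon_2+n\epsilon_2\max_l\langle g_l,v\rangle^2. \tag{8}$$

Let $\Lambda=2\sqrt n$. Query the bounded functions $\Lambda^{-1}g_l\mathbf 1_{|g_l|\le\Lambda}$ with tolerance $1/(4n)$. Choose any $u'\in\mathcal U$ consistent with the answers, and output a hypothesis that maximizes $\langle h,u'\rangle$.

Let $u$ be the true regression function, and put $v=(u-u')/2\in\mathcal U$. Since $\|g_l\mathbf 1_{|g_l|>\Lambda}\|_1\le1/\Lambda$,

$$|\langle g_l,v\rangle|\le\frac\Lambda{4n}+\frac1\Lambda=\frac1{\sqrt n}.$$

By (8), $\|v\|_H\le3\epsilon_2$. By (1), the regret is at most $6\epsilon_2=1200\epsilon$. Hence $Q(1200\epsilon)\le4n$. ∎
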